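\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}

\begin{document}

\title{On Stability of Nonlinear Distributed Filters\\ That Exchange Only Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear time-invariant systems, a network of agents can track the state under the same conditions as a centralized filter. This manuscript establishes that principle for nonlinear discrete-time systems with additive disturbances. Each agent broadcasts only its current state estimate, once per sample, over noisy links. If the dynamics and sensor maps are uniformly continuous and known to all agents, a globally and robustly stable distributed filter exists on a fixed strongly connected network if and only if a centralized one exists. For Lipschitz models with an exponentially stable centralized filter, the convergence rate is preserved and the disturbance gain is at most exponential in the network diameter. For these models, a stable filter exists even when each agent knows no sensor but its own, provided that the agents share the dynamics, a clock, and bounds on the diameter and the model constants. Its gain is at most doubly exponential in the diameter. An example with linear dynamics and smooth sensors shows that every deterministic design of this kind has doubly exponential gain in the worst case. The results concern existence and sensitivity, not computational cost.
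\end{abstract}

\section{Introduction}

Power grids, vehicle formations, and sensor fields are monitored by agents that each observe part of a system and communicate with a few others. Since gathering all observations in one place is often impractical, each agent is asked to track the whole state from its own observations and short messages from its neighbours. The basic question about such distributed filters is whether they demand more of the system than a centralized filter does.

Consensus and diffusion Kalman filters~\cite{Olfati,Cattivelli} were first analysed under local observability or detectability conditions. Talebi, Werner, Gupta, and Huang~\cite{Talebi} argued that the centralized conditions suffice, even when the gains are designed from local sensor models, and that the same should hold for a range of nonlinear filters. For the scalar combination weights used there, this is false in general (Remark~\ref{rem:counter}). For linear time-invariant systems, however, other filters attain the centralized conditions. Park and Martins~\cite{Park} and Mitra and Sundaram~\cite{Mitra} exchange only estimates and use jointly designed gains. Consensus on information~\cite{BC14,Qian} replaces the joint design by an exchange of matrices, and~\cite{AoI} treats time-varying networks by attaching freshness indices to the estimates. These trade-offs are surveyed in~\cite{Zhao}.

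For nonlinear systems, the results known to the author give sufficient conditions. They include local stability of the consensus extended Kalman filter~\cite{BC16} and continuous-time designs under structural or contraction hypotheses~\cite{Wu,Contraction}. Closest to the present work is the distributed moving horizon estimator of Farina, Ferrari-Trecate, and Scattolini~\cite{Farina}, which converges under additional conditions on its consensus term.

Three results are proved here for filters that exchange only their estimates.
\begin{itemize}
\item For uniformly continuous models known to all agents, Theorem~\ref{thm:shared} gives a necessary and sufficient condition for a stable filter on any fixed directed network. On a strongly connected network, it is the existence of a stable centralized filter. No smoothness, invertibility, normal form, or limit on instability is assumed.
\item For Lipschitz models with an exponentially stable centralized filter, Theorem~\ref{thm:local} removes the need to know the other agents' sensors, given a common clock and common bounds on the constants. The network may be unknown and time-varying, as long as information crosses it within a known time $D$.
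\item Theorem~\ref{thm:lower} shows what this costs. The worst-case disturbance gain rises from exponential in $D$ to doubly exponential in $D$, for every deterministic design.
\end{itemize}

Several tools are borrowed. Comparing a minimizer with the true state is standard in moving horizon estimation~\cite{Farina,Knuefer}, and scaling a quantizer with the current error goes back to~\cite{Brockett}. The lower bound adapts the pointer-chasing argument of Nisan and Wigderson~\cite{Nisan}. The communication needed to find a fixed point of two composed maps was studied in~\cite{Roughgarden}.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors are set in bold lowercase. The other symbols are as follows:
\begin{IEEEdescription}[\IEEEsetlabelwidth{$\Kinf$}]
\item[$|\cdot|$] maximum norm, to which all Lipschitz constants refer
\item[$\mathbf{1}$] vector of ones
\item[$f^{t}$] $t$-fold composition of the map $f$
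\item[$\#$] number of elements of a set
\item[$\Kinf$] increasing homeomorphisms of $[0,\infty)$
\end{IEEEdescription}

\section{Preliminaries \& Background}

\subsection{Network Model}

The agents form a finite directed graph with node set $\mathcal{N}$ and share a clock. Agent $l$ hears the agents in $\mathcal{N}_{l}$, which contains $l$. Let $\mathcal{A}_{l}$ be the set of agents with a path to $l$, and let $\tau_{il}$ be the number of hops from $i\in\mathcal{A}_{l}$ to $l$. The integer $D\geq1$ bounds all $\tau_{il}$. On a strongly connected graph, $\mathcal{A}_{l}=\mathcal{N}$ and $D$ can be the diameter.

Only in Theorem~\ref{thm:local} may the neighbourhoods $\mathcal{N}_{l,n}\ni l$ vary with time. Such a network has \emph{flooding time at most $D$} if, for all $i$, $l$, and $n$, there are agents $i=l_{0},l_{1},\ldots,l_{D}=l$ with $l_{t-1}\in\mathcal{N}_{l_{t},n+t}$ for $1\leq t\leq D$.

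\subsection{Distributed Filtering Paradigm}

The state $\bx_{n}\in\mathbb{R}^{d}$ and the observations of agent $l$ obey
\begin{equation}
\bx_{n}=f(\bx_{n-1})+\mathbf{v}_{n},\qquad
\by_{l,n}=h_{l}(\bx_{n})+\mathbf{w}_{l,n}.
\label{eq:system}
\end{equation}

\begin{assumption}
The maps $f$ and $h_{l}$ are uniformly continuous on $\mathbb{R}^{d}$. Each therefore has a modulus of continuity in $\Kinf$.
\label{as:uc}
\end{assumption}

In an \emph{estimate-only filter}, agent $l$ starts from a guess $\bar{\bx}_{l}$ of $\bx_{0}$. At each time $n\geq1$, it receives the vectors
\[
\hat{\bx}_{i,n-1}+\bzeta_{l,i,n},\qquad i\in\mathcal{N}_{l},
\]
where $\bzeta_{l,i,n}$ is link noise. At each time $n\geq0$, it computes an estimate $\hat{\bx}_{l,n}$ of $\bx_{n}$ and broadcasts it. The estimate is a deterministic function of the guess and of everything the agent has observed and received so far. Nothing else is transmitted. A \emph{centralized filter for $\mathcal{A}\subseteq\mathcal{N}$} computes its estimate from one guess and $\{\by_{i,m}:i\in\mathcal{A},\,m\leq n\}$.

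The disturbances are arbitrary sequences. Let $\delta_{n}$ be the largest norm of a disturbance at time $n$, where the errors of the guesses count as disturbances at time $0$. A filter is \emph{stable} if there are $\alpha,\sigma\in\Kinf$ and $\lambda\in(0,1)$ such that every one of its estimates, in every run, satisfies
\begin{equation}
\alpha\big(|\bx_{n}-\hat{\bx}_{n}|\big)\leq\max_{0\leq m\leq n}\lambda^{n-m}\sigma(\delta_{m}).
\label{eq:stable}
\end{equation}
It is \emph{exponentially stable with gain $\Gamma$ and rate $\lambda$} if one can take $\alpha(s)=s$ and $\sigma(s)=\Gamma s$.

Thus, bounded disturbances give bounded errors, and vanishing disturbances give vanishing errors. Since $\alpha$ and $\sigma$ are free, \eqref{eq:stable} includes convergence slower than exponential. It is a form of the usual robust global asymptotic stability, whose relation to nonlinear detectability in the centralized case is developed in~\cite{Allan,Knuefer}. Because $\delta_{n}$ includes link noise, a stable filter cannot rely on transmitting real numbers exactly.

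A nonnegative sequence that depends on the run is called \emph{dominated} if it satisfies \eqref{eq:stable} in place of $|\bx_{n}-\hat{\bx}_{n}|$, with $\alpha$ and $\sigma$ independent of the run. For fixed $\lambda$, the sequence $\delta_{n}$ is dominated. Dominated sequences remain so under finite sums and maxima, bounded delays, and composition with functions in $\Kinf$.

\begin{remark}
Scalar combination weights with constant gains do not suffice, even for linear systems; compare~\cite{Khan}. In the filter of~\cite{Talebi}, take $f(x)=4x$, $h_{1}(x)=x$, $h_{2}=0$, self-weights $3/4$, and cross-weights $1/4$. For any gain, the error matrix has the form
\[
\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}\begin{bmatrix}\kappa&0\\0&4\end{bmatrix}.
\]
Its determinant is $2\kappa$, so stability requires $|\kappa|<1/2$. Its trace then exceeds $2$, so it is never stable.
\label{rem:counter}
\end{remark}

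\section{Distributed Filtering Framework}

\subsection{Distributed Filtering Operations}

However many sensors there are, their recent observations are nearly explained by one state vector. An agent can therefore relay all of them by sending any state that explains them. Each relay adds a fitting error, which is controlled by fitting nearby sensors more tightly than distant ones.

Suppose that a stable centralized filter for $\mathcal{A}_{l}$ is given for each $l$. After decreasing $\alpha$ and increasing $\sigma$ and $\lambda$, all of them satisfy \eqref{eq:stable} with the same $\alpha$, $\sigma$, and $\lambda$, and with $\sigma\geq\alpha$.

Let $k(n)=\max\{n-D,0\}$. For the moment, the agents send \emph{intermediate estimates} $\bphi_{l,n}$ of $\bx_{k(n)}$ over the noisy links. An intermediate estimate $\bphi$ of time $n$ assigns to $\by_{i,m}$ the value
\[
g_{i,m,n}(\bphi)=h_{i}\big(f^{m-k(n)}(\bphi)\big),\qquad k(n)\leq m\leq n.
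\]
A sensor $t$ hops away is weighted by $\gamma_{t}(s)=\lambda^{t-D}\sigma(4^{D-t}s)$, for $0\leq t\leq D$. These weights satisfy
\begin{equation}
\gamma_{t}(4s)=\lambda\gamma_{t-1}(s),\qquad \gamma_{t}\leq\gamma_{0},\qquad \sigma\leq\lambda^{D-t}\gamma_{t}.
\label{eq:weights}
\end{equation}
At time $n$, agent $l$ performs three operations.

\emph{Recovery.} It sets $\tilde{\by}_{l,l,n}=\by_{l,n}$. For each other $i\in\mathcal{A}_{l}$ with $t=\tau_{il}\leq n$, it uses a fixed $j\in\mathcal{N}_{l}$ with $\tau_{ij}=t-1$ to form a substitute for $\by_{i,n-t}$,
\begin{equation}
\tilde{\by}_{l,i,n-t}=g_{i,n-t,n-1}\big(\bphi_{j,n-1}+\bzeta_{l,j,n}\big).
\label{eq:recover}
\end{equation}

\emph{Filtering.} If $n\geq D$, it now holds substitutes for all $\by_{i,m}$ with $i\in\mathcal{A}_{l}$ and $m\leq n-D$. It feeds these and $\bar{\bx}_{l}$ to the centralized filter for $\mathcal{A}_{l}$, which returns an estimate $\bz_{l,n}$ of $\bx_{n-D}$. If $n<D$, it sets $\bz_{l,n}=\bar{\bx}_{l}$.

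\emph{Fitting.} It takes $\bphi_{l,n}$ to be the lexicographically first minimizer of
\begin{equation}
\Psi_{l,n}(\bphi)=\max\Big\{\alpha\big(|\bphi-\bz_{l,n}|\big),\;
\max_{i\in\mathcal{A}_{l}:\,\tau_{il}\leq n}\gamma_{\tau_{il}}\big(|g_{i,n-\tau_{il},n}(\bphi)-\tilde{\by}_{l,i,n-\tau_{il}}|\big)\Big\}.
\label{eq:fit}
\end{equation}
This minimizer exists because $\Psi_{l,n}$ is continuous and coercive.

\subsection{Stability and Convergence Analysis}

\begin{lemma}
Under Assumption~\ref{as:uc}, the sequences $|\bphi_{l,n}-\bx_{k(n)}|$ are dominated, with the same $\lambda$ as the centralized filters.
\label{lem:lag}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lag}]
Let $\Delta_{n}=\max\{\delta_{m}:k(n)\leq m\leq n\}$. Assumption~\ref{as:uc} provides $\omega\in\Kinf$, with $\omega(s)\geq s$, that is a modulus of continuity for every $h_{i}\circ f^{t}$ with $t\leq D$ and satisfies
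\begin{equation}
\big|h_{i}(f^{m-k}(\bx_{k}))-h_{i}(\bx_{m})\big|\leq\omega(\Delta_{n}),\qquad \max\{k(n)-1,0\}\leq k\leq m\leq n.
\label{eq:omega}
\end{equation}
With $V_{-1}=0$, define
\[
V_{n}=\max_{l}\Psi_{l,n}(\bx_{k(n)}),\qquad
U_{n}=\max\big\{\lambda V_{n-1},\,\gamma_{0}(6\omega(\Delta_{n}))\big\}.
\]

Consider a substitute formed at time $n$, with $t=\tau_{il}$ and $m=n-t$. Let $\varepsilon$ be the larger of its distances from $h_{i}(\bx_{m})$ and from $g_{i,m,n}(\bx_{k(n)})$. The first claim is that
\begin{equation}
\gamma_{t}(\varepsilon)\leq U_{n}.
\label{eq:claim}
\end{equation}
If $t=0$, then $\varepsilon\leq2\omega(\Delta_{n})$ and the claim holds. If $t\geq1$, let $j$ be as in \eqref{eq:recover}. The function $\Psi_{j,n-1}$ is at most $V_{n-1}$ at $\bx_{k(n-1)}$, and hence at its minimizer. One of its terms is $\gamma_{t-1}(|g_{i,m,n-1}(\cdot)-\tilde{\by}_{j,i,m}|)$. Therefore,
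\[
\big|g_{i,m,n-1}(\bphi_{j,n-1})-g_{i,m,n-1}(\bx_{k(n-1)})\big|\leq2\gamma_{t-1}^{-1}(V_{n-1}).
\]
Allowing for the link noise and using \eqref{eq:omega} twice gives
\[
\varepsilon\leq2\gamma_{t-1}^{-1}(V_{n-1})+3\omega(\Delta_{n})
\leq\max\big\{4\gamma_{t-1}^{-1}(V_{n-1}),\,6\omega(\Delta_{n})\big\},
\]
and \eqref{eq:claim} follows from \eqref{eq:weights}.

It remains to bound the first term of \eqref{eq:fit} at the true state. For $n<D$, it is at most $\alpha(\delta_{0})\leq U_{n}$. For $n\geq D$, the centralized filter runs on the true trajectory with observation disturbances $\tilde{\by}_{l,i,m}-h_{i}(\bx_{m})$. By \eqref{eq:weights} and \eqref{eq:claim}, for $m\leq n-D$ and $t=\tau_{il}$,
\[
\lambda^{n-D-m}\sigma\big(|\tilde{\by}_{l,i,m}-h_{i}(\bx_{m})|\big)\leq\lambda^{n-m-t}U_{m+t},
\qquad
\lambda^{n-D-m}\sigma(\delta_{m})\leq\lambda^{n-m}U_{m}.
\]
These inequalities bound every term on the right of \eqref{eq:stable} at time $n-D$. Together with \eqref{eq:claim}, they give $V_{n}\leq\max_{m\leq n}\lambda^{n-m}U_{m}$. Induction on $n$ now yields
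\begin{equation}
V_{n}\leq\max_{0\leq m\leq n}\lambda^{n-m}\gamma_{0}\big(6\omega(\Delta_{m})\big).
\label{eq:V}
\end{equation}
Both $\bphi_{l,n}$ and $\bx_{k(n)}$ lie within $\alpha^{-1}(V_{n})$ of $\bz_{l,n}$. Hence $\alpha(|\bphi_{l,n}-\bx_{k(n)}|/2)\leq V_{n}$, which proves the lemma.
\end{IEEEproof}

\begin{theorem}
Let Assumption~\ref{as:uc} hold, and let the graph be fixed. A stable estimate-only filter, designed with knowledge of the graph and all the maps, exists if and only if there is a stable centralized filter for each $\mathcal{A}_{l}$. On a strongly connected graph, it therefore exists if and only if a stable centralized filter exists.

Suppose further that $f$ and the $h_{l}$ are $L$-Lipschitz and that the centralized filters are exponentially stable with gain $\Gamma_{0}$ and rate $\lambda$. Then the estimate-only filter can be chosen exponentially stable with the same rate and gain at most $2^{cD}$, where $c$ depends only on $L$, $\Gamma_{0}$, and $\lambda$.
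\label{thm:shared}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shared}]
For necessity, note that the agents in $\mathcal{A}_{l}$ hear only one another. A centralized filter for $\mathcal{A}_{l}$ can simulate them, with a common guess and perfect links, and return $\hat{\bx}_{l,n}$.

For sufficiency, the intermediate estimates must be conveyed by current estimates, although $f$ need not be invertible. Consider the system sampled at even times. It has state $\bx_{2j}$, dynamics $f^{2}$, sensor maps $(h_{l},h_{l}\circ f)$, and observations $(\by_{l,2j},\by_{l,2j+1})$. Each of its runs comes from a run of \eqref{eq:system} with $\mathbf{v}_{n}=\mathbf{0}$ for odd $n$. The given centralized filters, read at even times, are thus stable for it, with $\lambda^{2}$ and $\sigma/\lambda$ in place of $\lambda$ and $\sigma$.

Apply Lemma~\ref{lem:lag} to the sampled system. Agent $l$ computes its $j$th intermediate estimate $\bphi_{l,j}$, which estimates $\bx_{2k(j)}$, at time $2j+1$. It broadcasts $\hat{\bx}_{l,0}=\bar{\bx}_{l}$ and
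\begin{align}
\hat{\bx}_{l,2j+1}&=f(\hat{\bx}_{l,2j})+\bphi_{l,j}-\hat{\bx}_{l,2k(j)},\label{eq:odd}\\
\hat{\bx}_{l,2j+2}&=f^{2j+2-2k(j)}(\bphi_{l,j}).\label{eq:even}
\end{align}
By time $2j+2$, every agent that hears $l$ has noisy copies of the three estimates in \eqref{eq:odd}. It solves that equation for $\bphi_{l,j}$, in time for step $j+1$. The error of this solution is the link noise of the sampled system.

By uniform continuity, every disturbance of the sampled system at step $j$ is bounded by a fixed $\Kinf$ function of $\max\{\delta_{m}:2j-2D-1\leq m\leq2j+1,\ m\geq0\}$. Hence $|\bphi_{l,j}-\bx_{2k(j)}|$, indexed by the time $2j+1$, is dominated with the original $\lambda$. The error of \eqref{eq:even} is bounded by $\Kinf$ functions of this quantity and of the last $2D+2$ state disturbances, so it is dominated. The error of \eqref{eq:odd} is
\[
\big(f(\hat{\bx}_{l,2j})-\bx_{2j+1}\big)+\big(\bphi_{l,j}-\bx_{2k(j)}\big)+\big(\bx_{2k(j)}-\hat{\bx}_{l,2k(j)}\big),
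\]
and the norm of each term is dominated. The filter is therefore stable.

In the Lipschitz case, assume $L\geq1$. Lemma~\ref{lem:lag} holds with $\omega(s)=(D+1)L^{D+1}s$, where $L$ becomes $L^{2}$ for the sampled system. Every comparison function above is then linear, with slope $2^{O(D)}$, and every delay is $O(D)$. The final bound follows from \eqref{eq:V} by a fixed number of compositions, sums, and delays. Its rate is $\lambda$ and its gain is $2^{O(D)}$.
\end{IEEEproof}

\begin{remark}
If $f$ has a uniformly continuous inverse, the alternation in \eqref{eq:odd}--\eqref{eq:even} is unnecessary. Agent $l$ broadcasts $f^{n-k(n)}(\bphi_{l,n})$, and its neighbours invert this map.
\end{remark}

\begin{remark}
Continuity cannot replace Assumption~\ref{as:uc}. For $f(x)=x^{3}$, $h_{1}(x)=x$, and $h_{2}=0$, the centralized filter $\hat{x}_{n}=y_{1,n}$ is stable. The initial states $s\pm1$ can produce the same data at time $0$, with $\delta_{0}=1$. Their successors differ by $6s^{2}+2$, so the error of agent $2$ at time $1$ has no bound in terms of the disturbances.
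\end{remark}

\subsection{Locally Designed Filters}

The operations in \eqref{eq:recover} and \eqref{eq:fit} use the sensor maps of other agents. The thesis of~\cite{Talebi} also covers filters that are designed without them. It is examined under the following assumption.

\begin{assumption}
The maps $f$ and $h_{l}$ are $L$-Lipschitz, and there is an exponentially stable centralized filter for $\mathcal{N}$ with gain $\Gamma_{0}$ and rate $\lambda$. Without loss of generality, $L\geq2$ and $\Gamma_{0}\geq1$.
\label{as:lip}
\end{assumption}

Given $f$, $L$, $\Gamma_{0}$, $\lambda$, and $D$, a \emph{local design} determines the algorithm of agent $l$ from $h_{l}$ alone.

\begin{theorem}
There is a local design that gives an exponentially stable estimate-only filter for all sensors satisfying Assumption~\ref{as:lip} and all networks, fixed or time-varying, with flooding time at most $D$. Its gain is at most $2^{2^{cD}}$, where $c$ depends only on $d$, $L$, $\Gamma_{0}$, and $\lambda$. The agents need no identifiers and need not know the topology or their number.
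\label{thm:local}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Give the centralized filter the guess $\bz'$ and the exact outputs of the undisturbed trajectory from $\bz'$. By \eqref{eq:stable}, it returns that trajectory. The same data arise from the trajectory starting at $\bz$, with suitable observation disturbances. Hence, for all $T$,
\begin{equation}
|f^{T}(\bz)-f^{T}(\bz')|\leq\Gamma_{0}\max\Big\{\lambda^{T}|\bz-\bz'|,\;\max_{l,\,0\leq t\leq T}\big|h_{l}(f^{t}(\bz))-h_{l}(f^{t}(\bz'))\big|\Big\}.
\label{eq:detect}
\end{equation}
Put $\eta=L^{-(d+2)D}/(6\Gamma_{0})$, and let $T$ be the least integer with $\lambda^{T}\leq\eta$. Put $K=L^{T+1}$ and $\epsilon=\eta/K$. Let $\mathcal{Q}$ be a grid in the cube $|\bq|\leq1/\eta$ that comes within $\epsilon/K$ of each point of the cube. Since $T=O(D)$, one can take $\#\mathcal{Q}=2^{O(D)}$. Number the $J=2^{\#\mathcal{Q}}$ subsets of $\mathcal{Q}$ from $0$ to $J-1$.

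The filter works in cycles of $P=(d+2)D+T$ steps. At the start $n_{0}$ of a cycle, agent $l$ holds an estimate $\bxi_{l}$ of $\bx_{n_{0}}$, initially its guess. Let $E=\max_{l}|\bxi_{l}-\bx_{n_{0}}|$ and $\delta=\max\{\delta_{n}:n_{0}\leq n\leq n_{0}+P\}$. Below, $O_{*}(s)$ denotes a quantity of norm at most $2^{O(D)}s$, where the constant depends only on $d$, $L$, $\Gamma_{0}$, and $\lambda$.

One fact is used repeatedly. Suppose that each agent keeps the largest of its own number and those it receives, and that each reception has error at most $\kappa$. Then, during $D$ steps, no number exceeds the initial maximum by more than $D\kappa$. After these steps, all numbers are within $D\kappa$ of that maximum.

\emph{Stage 1: agreeing on a reference ($dD$ steps).} Let $n_{1}=n_{0}+dD$. The agents spend $D$ steps on each coordinate $k$. The \emph{score} of an estimate at time $n$ is the $k$th entry of its image under $f^{n_{1}-n}$. Agent $l$ begins these $D$ steps by broadcasting $f^{n-n_{0}}(\bxi_{l})$. At each later step, it applies $f$ to its previous estimate and to those received, and keeps a result of largest score. Its final score becomes the $k$th entry of a vector $\bz_{l}$.

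Each reception changes a score by at most $L^{dD}\delta$. Let $\bz$ be the entrywise maximum of the vectors $f^{dD}(\bxi_{l})$, and put $\bu^{*}=\bx_{n_{1}}-\bz$. Then
\begin{equation}
\bz_{l}=\bz+O_{*}(\delta),\qquad|\bu^{*}|\leq L^{dD}E+O_{*}(\delta).
\label{eq:agree}
\end{equation}
For the rest of the cycle, the references $\br_{l,n}=f^{n-n_{1}}(\bz_{l})$ agree up to $O_{*}(\delta)$.

\emph{Stage 2: observing ($T$ steps).} Agent $l$ broadcasts $\br_{l,n}$ and forms the residual
\[
G_{l}(\bu)=\max_{0\leq t\leq T}\big|\by_{l,n_{1}+t}-h_{l}(f^{t}(\bz_{l}+\bu))\big|.
\]
The undisturbed network-wide counterpart is
\[
G(\bu)=\max_{l,\,0\leq t\leq T}\big|h_{l}(f^{t}(\bx_{n_{1}}))-h_{l}(f^{t}(\bz+\bu))\big|.
\]
It is $K$-Lipschitz and vanishes at $\bu^{*}$. In particular, $s=G(\mathbf{0})$ satisfies $s\leq K|\bu^{*}|$.

\emph{Stage 3: agreeing on a scale ($D$ steps).} An agent conveys a number $a$ by broadcasting $\br_{l,n}+a\mathbf{1}$. A receiver subtracts its own reference for time $n$ and reads the first entry, with error $O_{*}(\delta)$. In this way, the agents compute the maximum of the numbers $G_{l}(\mathbf{0})$. Agent $l$ obtains $s_{l}\geq0$ with $s_{l}=s+O_{*}(\delta)$.

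\emph{Stage 4: eliminating candidates ($D$ steps).} Agent $l$ starts from the set $\{\bq\in\mathcal{Q}:G_{l}(s_{l}\bq)\leq2\epsilon s_{l}\}$. It conveys the number $js_{l}/J$, where $j$ is the index of its current set. It decodes each received number as an index $j'$ for which $j's_{l}/J$ is nearest, and intersects its set with the decoded sets. At the end, it selects an element $\bq_{l}$ of least norm from its set, or $\bq_{l}=\mathbf{0}$ if the set is empty. It starts the next cycle from
\[
\bxi_{l}^{+}=f^{T+2D}(\bz_{l}+s_{l}\bq_{l}).
\]

\emph{Error after one cycle.} It will be shown that
\begin{equation}
\big|f^{T}(\bz_{l}+s_{l}\bq_{l})-f^{T}(\bx_{n_{1}})\big|\leq3\Gamma_{0}\eta|\bu^{*}|+O_{*}(J\delta).
\label{eq:cycle}
\end{equation}
Choose $\theta=O_{*}(\delta)$ that bounds all of the following: $|s_{l}-s|$; the difference between $\max_{l}G_{l}(s_{l}\bq)$ and $G(s\bq)$, for $\bq\in\mathcal{Q}$; and the difference between $js_{l}/J$ and the number that agent $l$ reads when index $j$ is sent.

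Suppose first that $s\leq4J\theta/\epsilon$. Then $s$ and $s_{l}\bq_{l}$ are $O_{*}(J\delta)$, whatever has been decoded. Applying \eqref{eq:detect} to $\bz$ and $\bx_{n_{1}}$, and using the Lipschitz bound on $f^{T}$, gives \eqref{eq:cycle}.

Suppose now that $s>4J\theta/\epsilon$. Then $3s/4\leq s_{l}\leq5s/4$, $\theta<\epsilon s/4$, and $\theta<s_{l}/(2J)$. Every index is decoded correctly, so each agent ends with the intersection of all the initial sets. This intersection contains every $\bq\in\mathcal{Q}$ with $G(s\bq)\leq\epsilon s$, and all its elements satisfy $G(s\bq)\leq3\epsilon s$. There are two cases.
\begin{itemize}
\item If $|\bu^{*}|\leq s/\eta$, a grid point within $\epsilon/K$ of $\bu^{*}/s$ survives. Since $\bq_{l}$ has least norm, $|s\bq_{l}|\leq|\bu^{*}|+\epsilon s/K\leq2|\bu^{*}|$. Moreover, $G(s\bq_{l})\leq3\epsilon s\leq3\eta|\bu^{*}|$.
\item If $|\bu^{*}|>s/\eta$, then $|s\bq_{l}|\leq|\bu^{*}|$. Whether or not the intersection is empty, $G(s\bq_{l})\leq s\leq\eta|\bu^{*}|$.
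\end{itemize}
In both cases, \eqref{eq:detect} gives $|f^{T}(\bz+s\bq_{l})-f^{T}(\bx_{n_{1}})|\leq3\Gamma_{0}\eta|\bu^{*}|$. Replacing $\bz+s\bq_{l}$ by $\bz_{l}+s_{l}\bq_{l}$ costs $O_{*}(\delta)$, which proves \eqref{eq:cycle}.

By \eqref{eq:agree} and \eqref{eq:cycle}, the error at the start of the next cycle satisfies
\[
E^{+}\leq3\Gamma_{0}\eta L^{(d+2)D}E+O_{*}(J\delta)=\tfrac{1}{2}E+O_{*}(J\delta)\leq\max\big\{\tfrac{3}{4}E,\,O_{*}(J\delta)\big\}.
\]
Finally, every broadcast within the cycle is within $O_{*}(E+\delta)$ of the current state. In Stage~1, it is a perturbed prediction from some $\bxi_{i}$. Afterwards, it is a reference plus an offset of size at most $K|\bu^{*}|+O_{*}(\delta)$. By causality, only disturbances up to the time of the broadcast enter this bound. The filter is thus exponentially stable, with rate $(3/4)^{1/P}$ and gain $2^{O(D)}J$.
\end{IEEEproof}

The large gain arises in Stage~4, where a long list is packed into one estimate. The next theorem shows that no other local design avoids this order of growth.

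\begin{theorem}
Let $d=2$ and $f(\bx)=8\bx$, and let agents $0,\ldots,D$ form a fixed bidirectional path, with $D\geq2$. Consider any local design, which may also use the graph and each agent's position. Suppose that it is exponentially stable with gain $\Gamma$ for all infinitely differentiable sensors that satisfy Assumption~\ref{as:lip} with $L=8$, $\Gamma_{0}=2$, and $\lambda=1/2$. Then
\begin{equation}
\log_{2}(9\Gamma+10)>\frac{2^{D-3}-2}{4D}.
\label{eq:lower}
\end{equation}
\label{thm:lower}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\emph{The sensors.} The interior agents have $h_{l}=0$. The end agents have
\begin{equation}
h_{0}(\bx)=x^{(2)}-a(x^{(1)}),\qquad h_{D}(\bx)=x^{(1)}-b(x^{(2)}),
\label{eq:sensors}
\end{equation}
where $a$ and $b$ are smooth and $\frac{1}{2}$-Lipschitz. The map $(h_{D},h_{0})$ is the identity minus a $\frac{1}{2}$-Lipschitz map, so it has a $2$-Lipschitz inverse on $\mathbb{R}^{2}$. Applying this inverse to the current observations is a centralized filter with gain $2$ at any rate. Thus, Assumption~\ref{as:lip} holds.

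A \emph{strategy of depth $M$} is a map $\mathsf{A}:\{0,1\}^{M}\rightarrow\{0,1\}^{M}$ whose $k$th output digit depends only on the first $k-1$ input digits. Put $\pi(p)=2+\sum_{k=1}^{M}p_{k}8^{-k}$ and prescribe
\[
a(1)=a(8)=0,\qquad a(\pi(p))=\pi(\mathsf{A}(p))-2.
\]
If $p$ and $p'$ first differ in digit $k$, then $|\pi(p)-\pi(p')|\geq\frac{6}{7}8^{-k}$, whereas the prescribed values differ by at most $\frac{1}{7}8^{-k}$. All difference quotients, including those involving $1$ and $8$, are therefore at most $1/6$ in magnitude. Extend $a$ to a smooth $\frac{1}{2}$-Lipschitz function on $[1,8]$ that vanishes near both ends. Set $a(t)=0$ for $t\leq1$ and $a(8t)=8a(t)$ for $t\geq1$. Construct $b$ from a strategy $\mathsf{B}$ in the same way.

There is a unique \emph{play} $(p,q)$ with $q=\mathsf{A}(p)$ and $p=\mathsf{B}(q)$, found digit by digit. Take $\bx_{0}=(\pi(p),\pi(q))$, all guesses equal to $(2,2)$, and no state or observation disturbances. Both end agents then observe $2\cdot8^{n}$ at time $n$, for every pair $(\mathsf{A},\mathsf{B})$.

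\emph{The messages.} Let the link noise round the broadcasts of the end agents to $\mathbb{Z}^{2}$ on the links $0\rightarrow1$ and $D\rightarrow D-1$, and let it be zero elsewhere. Call the rounded broadcasts \emph{messages}. Since $\delta_{n}\leq1/2$, each estimate is within $\Gamma/2$ of the state and each message is within $(\Gamma+1)/2$. A message is thus within $9(\Gamma+1)/2$ of eight times its predecessor. Given its predecessor, it has at most $(9\Gamma+10)^{2}$ possible values, and the same bound holds for the first message. Moreover, the estimate of an end agent at time $n$ is determined by its own strategy and the other end agent's messages up to time $n-D$.

Put $m=D-1$ and $\beta=2+4D\log_{2}(9\Gamma+10)$. Suppose that \eqref{eq:lower} fails, so that $\beta\leq2^{m}/4$. Let $M=Rm+2$, where $R\geq1$ is arbitrary.

\emph{The adversary.} Once some initial digits of the play are fixed, each strategy induces a \emph{continuation}, which is a strategy for the remaining digits. The \emph{density} of a set of continuations is its proportion among all strategies of that depth.

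One set of strategies is maintained for each end agent, and the two sets are reduced in rounds $r=1,\ldots,R$. Agent $0$ is the \emph{speaker} in odd rounds and agent $D$ in even rounds. The other end agent is the \emph{listener}. The following will hold after round $r$.
\begin{enumerate}
\item All remaining pairs of strategies give the same first $rm$ digits of $p$ and of $q$.
\item They give the same speaker messages before time $rD$ and the same listener messages before time $(r-1)D$.
\item The speaker's continuations have density at least $1/2$, and the listener's have density at least $1/4$.
\end{enumerate}
Initially, both sets contain all strategies. After each round, only one strategy is kept for each continuation, so that strategies can be identified with their continuations.

At the start of round $r$, the new speaker has density at least $1/4$ and the new listener at least $1/2$. The listener's messages before time $(r-1)D$ are fixed. The speaker's messages before time $rD$ therefore depend only on its own strategy, and at most $2D$ of them are not yet fixed. Keep the speaker's strategies that give the most frequent sequence of these messages. This secures property~2 and leaves density at least $2^{-\beta}$.

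A continuation consists of a \emph{head}, which is a strategy for the next $m$ digits, and $2^{m}$ \emph{tails}, one for each word of $m$ digits that the opponent may play. Under the uniform distribution, these components are independent and uniform. Fix a head for the speaker, conditional on which its set still has density at least $2^{-\beta}$. The resulting set of tuples of tails lies in the product of its $2^{m}$ projections. Hence at most $\beta$ projections have density below $1/2$. Call the corresponding listener words \emph{bad}.

Against the speaker's fixed head, a uniformly random listener head plays a uniformly random word, since each of its digits is a new independent table entry. The heads that play bad words thus have proportion at most $\beta2^{-m}\leq1/4$. Removing them leaves the listener with density at least $1/4$. Fix a remaining listener head with conditional density at least $1/4$.

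The two heads fix the next $m$ digits of the play, which gives property~1. The new continuations are the tails selected by these digits. The speaker's have density at least $1/2$, because the listener's word is not bad. The listener's have density at least $1/4$, because projection does not decrease density. This gives property~3.

\emph{The contradiction.} After round $R$, fix any remaining strategy of the listener. Against it, a uniformly random continuation of the speaker plays each of the four final words with probability $1/4$. The speaker's set has density at least $1/2$, so two of its strategies give different plays. In the two runs, the states at time $RD$ differ by at least $8^{RD-M}=8^{R-2}$. By property~2, the listener has the same estimate in both. Hence $\Gamma\geq8^{R-2}$, which is impossible for large $R$.
\end{IEEEproof}

\begin{remark}
The adversary uses only the number of values that a message can take. It therefore also applies to deterministic local designs that send $B$ bits of arbitrary content per link and step, such as quantized estimates together with covariance matrices. Such a design has no error bound that is uniform over the runs above unless $2+2DB>2^{D-3}$. The argument has no counterpart for linear sensors, whose information is summarized by one matrix, as in the Riccati recursions of~\cite{Talebi,BC14}.
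\end{remark}

\section{Analytical Examples}

The first example shows that, for invertible and observable systems with shared sensor maps, an agent needs no memory beyond its estimate. Let the graph be strongly connected, let $f$ be a bijection, and let $f$, $f^{-1}$, and the $h_{l}$ be $L$-Lipschitz. Suppose that, for some $\kappa$ and $T$ and all $\bz$ and $\bz'$,
\[
|\bz-\bz'|\leq\kappa\max_{i,\,0\leq t\leq T}\big|h_{i}(f^{-t}(\bz))-h_{i}(f^{-t}(\bz'))\big|.
\]
Put $\mu=\min\{1/L,1/8\}$. Discounting past outputs, as in nonlinear Luenberger observers~\cite{Brivadis}, define the metrics
\[
\rho_{l}(\bz,\bz')=\sup_{i,\;t\geq\tau_{il}}\mu^{t}\big|h_{i}(f^{-t}(\bz))-h_{i}(f^{-t}(\bz'))\big|.
\]
They satisfy $\kappa^{-1}L^{-D}\mu^{D+T}|\bz-\bz'|\leq\rho_{l}(\bz,\bz')\leq L|\bz-\bz'|$, where the first inequality is observability applied to $f^{-D}(\bz)$ and $f^{-D}(\bz')$. Separating the term $t=0$ gives
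\begin{equation}
\rho_{l}(\bz,\bz')=\max\Big\{|h_{l}(\bz)-h_{l}(\bz')|,\;\mu\max_{j\in\mathcal{N}_{l}}\rho_{j}\big(f^{-1}(\bz),f^{-1}(\bz')\big)\Big\}.
\label{eq:rho}
\end{equation}
Starting from $\hat{\bx}_{l,0}=\bar{\bx}_{l}$, consider the time-invariant filter
\begin{equation}
\hat{\bx}_{l,n}\in\arg\min_{\bz}\;\max\Big\{|h_{l}(\bz)-\by_{l,n}|,\;\mu\max_{j\in\mathcal{N}_{l}}\rho_{j}\big(f^{-1}(\bz),\hat{\bx}_{j,n-1}+\bzeta_{l,j,n}\big)\Big\}.
\label{eq:memoryless}
\end{equation}
By \eqref{eq:rho} and the triangle inequality, $\rho_{l}(\hat{\bx}_{l,n},\bx_{n})$ is at most twice the objective at $\bx_{n}$. Hence $E_{n}=\max_{l}\rho_{l}(\hat{\bx}_{l,n},\bx_{n})$ obeys $E_{0}\leq L\delta_{0}$ and
\[
E_{n}\leq2\max\big\{\delta_{n},\,\mu(E_{n-1}+2L^{2}\delta_{n})\big\}\leq\max\big\{\tfrac{1}{2}E_{n-1},\,8L\delta_{n}\big\}.
\]
Thus, \eqref{eq:memoryless} is exponentially stable with rate $1/2$ and gain $8\kappa L^{D+1}\mu^{-D-T}$.

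The second example compares the two kinds of design on the system of Theorem~\ref{thm:lower}, where $L=8$, $\kappa=2$, and $T=0$. With shared sensor maps, \eqref{eq:memoryless} has gain $128\cdot64^{D}$ for all sensors of the form \eqref{eq:sensors}. Exponential growth is necessary. Indeed, for $a=b=0$ and zero guesses, agent $0$ cannot distinguish $\bx_{0}=(1,0)$ from $(-1,0)$ before time $D$, so every filter has gain at least $8^{D-1}$. For $D=20$, the best worst-case gain with shared maps therefore lies between $10^{17}$ and $10^{39}$. By \eqref{eq:lower}, every local design has worst-case gain above $10^{490}$.

\section{Conclusion}

For uniformly continuous nonlinear systems with shared models, one exchange of estimates per sample over a fixed strongly connected network permits stable filtering exactly when centralized filtering does. In the Lipschitz and exponentially stable case, this remains true when each agent knows only its own sensor, given the dynamics and common bounds on the constants. The worst-case sensitivity then rises from exponential to doubly exponential in the diameter, and both orders are attained. The constructed filters use global minimization or exhaustive search and may be discontinuous. Efficient implementations remain open, as does local design when the constants are unknown or the centralized filter is not exponentially stable.

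\begin{thebibliography}{99}

\bibitem{Olfati} R.~Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.

\bibitem{Cattivelli} F.~S. Cattivelli and A.~H. Sayed, ``Diffusion strategies for distributed Kalman filtering and smoothing,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~9, 2010.

\bibitem{Talebi} S.~P. Talebi, S.~Werner, V.~Gupta, and Y.-F. Huang, ``On stability and convergence of distributed filters,'' \emph{IEEE Signal Process. Lett.}, vol.~28, 2021.

\bibitem{Park} S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.

\bibitem{Mitra} A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, 2018.

\bibitem{BC14} G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, no.~3, 2014.

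\bibitem{Qian} J.~Qian, P.~Duan, Z.~Duan, and L.~Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247.

\bibitem{AoI} A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, 2022.

\bibitem{Zhao} R.~Zhao, G.~Yang, J.~Fleming, and B.~Chen, ``Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework,'' arXiv:2603.20144.

\bibitem{BC16} G.~Battistelli and L.~Chisci, ``Stability of consensus extended Kalman filter for distributed state estimation,'' \emph{Automatica}, vol.~68, 2016.

\bibitem{Wu} Y.~Wu, A.~Isidori, and R.~Lu, ``On the design of distributed observers for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, 2022.

\bibitem{Contraction} ``Distributed learning-based contraction observer for interconnected autonomous nonlinear systems,'' arXiv:2612.16833.

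\bibitem{Farina} M.~Farina, G.~Ferrari-Trecate, and R.~Scattolini, ``Distributed moving horizon estimation for nonlinear constrained systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~22, no.~2, 2012.

\bibitem{Knuefer} S.~Kn\"ufer and M.~A. M\"uller, ``Nonlinear full information and moving horizon estimation: Robust global asymptotic stability,'' \emph{Automatica}, vol.~150, 2023.

\bibitem{Brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{Nisan} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, no.~1, 1993.

\bibitem{Roughgarden} T.~Roughgarden and O.~Weinstein, ``On the communication complexity of approximate fixed points,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2016.

\bibitem{Allan} D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and incremental input/output-to-state stability,'' \emph{SIAM J. Control Optim.}, vol.~59, no.~4, 2021.

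\bibitem{Khan} U.~A. Khan and A.~Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580.

\bibitem{Brivadis} L.~Brivadis, V.~Andrieu, and U.~Serres, ``Luenberger observers for discrete-time nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

\end{thebibliography}

\end{document}
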